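# Exact Equilibria for Games with Ranked Qualitative and Quantitative Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic concurrent games in which agents use pure strategies and observe all actions. Each agent ranks finitely many criteria lexicographically. A criterion is either a formula of Linear Temporal Logic or a lim-inf mean payoff to be maximised, and the two kinds may be interleaved freely. For one formula followed by one mean payoff, Gutierrez et al. showed that existence of a finite-state strict $\epsilon$ Nash equilibrium is 2ExpTime-complete. They left open both ordinary Nash equilibria and infinite-state strategies. We settle both questions for arbitrary rankings: existence of an exact Nash equilibrium is 2ExpTime-complete, with finite-state and with unrestricted strategies. With unrestricted strategies the same holds for strong equilibria. In contrast, Hilbert's tenth problem over $\mathbb Q$ reduces to existence of a finite-state strong equilibrium, already with one formula and one mean payoff per agent. By the recent negative solution of that problem, this last question is undecidable.

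## 1 Introduction

Rational verification asks which behaviours of a multi-agent system can arise when its components act in equilibrium. The answer depends on how preferences are modelled. Temporal logic describes what an agent wants to achieve, and mean payoffs describe how well it performs in the long run. An agent typically has several concerns of both kinds, in order of importance. A robot may put safety first, then throughput, then regular maintenance, and finally battery life.

Gutierrez, Murano, Perelli, Rubin, Steeples and Wooldridge [14] studied the two-level case, called $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ games. Their main theorem is that existence of a finite-state *strict $\epsilon$* Nash equilibrium is 2ExpTime-complete. They ask whether it holds for ordinary Nash equilibria, and they observe that infinite-state strategies would need a different technique.

Neither question is answered by letting $\epsilon$ tend to zero. An ordinary equilibrium may have to hold a deviator to exactly its equilibrium payoff. Whether this is possible depends on the memory of the punishers, and not only on the value of the punishment game.

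**Contributions.** We consider games in which each agent ranks any finite list of LTL formulae and mean payoffs. The complexity of equilibrium existence is as follows.

| | Finite-state strategies | Unrestricted strategies |
|---|---|---|
| Nash equilibrium | 2ExpTime-complete | 2ExpTime-complete |
| Strong equilibrium | undecidable | 2ExpTime-complete |

The upper bounds (Theorem 1) allow an LTL constraint on the outcome, and they cover the $\epsilon$ and strict $\epsilon$ variants. They therefore contain the upper bound of [14], which our proofs do not use. Undecidability (Theorem 2) holds already for $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ games. It combines a reduction proved here with the undecidability of Hilbert's tenth problem over $\mathbb Q$, established in the recent preprints [19, 2].

The paper is organised as follows.

- Section 2 defines the games and the decision problem.
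- Section 3 proves the completeness results.
- Section 4 treats finite-state strong equilibria.
- Sections 5 and 6 discuss earlier work and remaining questions.

## 2 Game Structures

We follow the model of [14], with richer preferences. We use standard LTL. The symbols $\prec,\preceq$ denote the lexicographic order on real vectors, and $\le$ is the coordinatewise order. A scalar added to a vector is added to every coordinate.

**Arenas and executions.** An *arena* has finite non-empty sets $\mathrm{Ag}$, $\mathrm{Act}$, $\mathrm{St}$ of agents, actions and states, an initial state $\iota$, and a transition function $\tau:\mathrm{St}\times\mathrm{Act}^{\mathrm{Ag}}\to\mathrm{St}$. States are labelled with sets of atomic propositions. Elements of $\mathrm{Act}^{\mathrm{Ag}}$ are *decisions*. An *execution* is a sequence $\pi=s_0\delta_0s_1\delta_1\cdots$ with $s_0=\iota$ and $s_{i+1}=\tau(s_i,\delta_i)$.

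**Ranked preferences.** A *criterion* is an LTL formula or a weight function $\kappa:\mathrm{St}\to\mathbb Z$. The value of a formula on $\pi$ is $1$ if it holds and $0$ otherwise. The value of $\kappa$ is $\liminf_n\frac1n\sum_{i<n}\kappa(s_i)$.

A *ranked game* is an arena with a finite list of criteria for each agent $a$. The payoff $\mathsf{pay}_a(\pi)$ is the vector of their values, and $a$ maximises it lexicographically. In a $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ game, every list is a formula followed by a weight function.

**Strategies.** A *strategy* maps finite sequences of decisions to actions. It is *finite-state* if a finite automaton with output computes it. A profile $\vec\sigma$ determines an execution $\pi_{\vec\sigma}$. A *deviation* by $C\subseteq\mathrm{Ag}$ is a profile that agrees with $\vec\sigma$ outside $C$ and has a different execution. Deviators may always use unbounded memory.

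**Equilibria.** Each weight criterion has a rational *tolerance* $\ge0$, and each formula has tolerance $0$. Let $\epsilon_a$ be the vector of tolerances of agent $a$. An execution $\pi'$ *improves* on $\pi$ for $a$ if
$$\mathsf{pay}_a(\pi)+\epsilon_a\prec\mathsf{pay}_a(\pi').$$
In the *strict mode* we use $\preceq$ here instead.

Let $\mathcal O$ be a set of pairs $(C,B)$ of non-empty sets of agents. A profile is an *$\mathcal O$-equilibrium* if there is no $(C,B)\in\mathcal O$ for which some deviation by $C$ improves the execution for every member of $B$. In particular:

- *Nash equilibria* use the pairs $(\{a\},\{a\})$.
- *Strong equilibria* use all pairs $(C,C)$.
- *$r$-resilient equilibria* use the pairs $(C,\{a\})$ with $a\in C$ and $|C|\le r$.

An equilibrium is *exact* if all tolerances are $0$ and the mode is not strict. The strict mode gives the strict $\epsilon$ Nash equilibria of [14]. For $\epsilon=0$, note that we do not count a change of strategy that leaves the execution unchanged. If we did, no game with two or more actions would have a strict equilibrium.

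**Decision problem.** The arena is given explicitly, and numbers are written in binary.

- *Existence.* Given a ranked game, tolerances, a mode and an LTL formula $\Phi$, is there an equilibrium whose execution satisfies $\Phi$?

**Example 1** (cf. [11]). A single agent moves freely between a state $s$ of weight $1$ and a state $t$ of weight $0$. It first wants $\mathsf{GF}\,t$, and then a high mean payoff. Visiting $t$ rarely but periodically gives a finite-state strict $\epsilon$ equilibrium for any given $\epsilon>0$. Visiting $t$ infinitely often with frequency zero gives an exact equilibrium. No finite-state profile is an exact equilibrium. The three existence problems are thus different.

## 3 Existence of Finite-State Nash Equilibria and of Unrestricted Equilibria is 2ExpTime-complete

**Theorem 1.** *For ranked games, Existence is 2ExpTime-complete for*

1. *finite-state Nash equilibria;*
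2. *$\mathcal O$-equilibria in unrestricted strategies, where $\mathcal O$ is part of the input.*

*Hardness holds already for $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ games with $\Phi=\mathsf{true}$: for exact Nash equilibria in both cases, and for exact strong equilibria in the second.*

The proof has four steps.

**Reducing equilibria to safe paths.** Once the intended payoffs are fixed, an execution comes from an equilibrium exactly when every departure from it can be punished in a two-player game (Section 3.1).

**Punishing with finite memory.** We decide whether a single deviator can be punished with finite memory, removing its mean payoffs one at a time by means of potentials (Section 3.3).

**Punishing with unbounded memory.** We decide whether coalitions can be punished by unrestricted strategies (Section 3.4).

**Bounding the payoffs.** Both answers depend on the intended payoffs only through the signs of affine forms with bounded coefficients. With the facts in Section 3.2, this leaves doubly exponentially many payoffs to try (Section 3.5).

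### 3.1 Reducing Equilibria to Safe Paths

Every LTL formula can be translated into a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [23, 20]. As in [14], we take the product of the arena with the automata for all formulae in the game and for $\Phi$. We still write $\tau$ for the transition function. A product state $q$ has one *colour* $(\varphi,p)$ for each formula $\varphi$, where $p$ is the current priority of the automaton for $\varphi$.

Collect all weight criteria in a vector $w(q)\in\mathbb Z^d$, adding a dummy coordinate if $d=0$. Collect their tolerances in a vector $\epsilon$. After scaling, $\epsilon$ is integral.

For a path $\pi$, let $\mathrm{Inf}(\pi)$ be the set of colours seen infinitely often, and let $\mathsf{mp}(\pi)$ be the coordinatewise lim inf of its average weights. The *type* of an execution is the pair $(\mathrm{Inf}(\pi),\mathsf{mp}(\pi))$. It determines all payoffs and the truth of $\Phi$.

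We use Brenguier's *deviator game* [6], played by Eve and Adam. At a vertex $(q,D)$, with $D\subseteq\mathrm{Ag}$, Eve proposes a decision $\delta$ and moves to $(q,D,\delta)$. Adam then picks a decision $\delta'$ and moves, along an edge labelled $\delta'$, to
$$\bigl(\tau(q,\delta'),\;D\cup\{a:\delta'_a\ne\delta_a\}\bigr).$$
The vertices $(q,D)$ and $(q,D,\delta)$ carry the colours of $q$ and the extra colour $D$. Their outgoing edges have weight $w(q)-\epsilon$. Along any play, $D$ stabilises at some set $D_\infty$.

Fix a *target* type $(F_0,z)$. Adam's objective $\Omega(F_0,z)$ consists of the plays such that $D_\infty\neq\emptyset$ and, for some $(C,B)\in\mathcal O$ with $D_\infty\subseteq C$, the play improves on the target for all members of $B$. Formulae are evaluated from the recurring colours. Weight criterion $j$ is evaluated by comparing $\mathsf{mp}_j$ with $z_j$, since its tolerance has already been subtracted. This objective is prefix-independent.

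A step $(q,\delta)$ is *safe* if, for every $\delta'\ne\delta$, Eve has a strategy that avoids $\Omega(F_0,z)$ from $(\tau(q,\delta'),\{a:\delta'_a\ne\delta_a\})$. It is *finitely safe* if these strategies can be chosen to have finite memory.

**Proposition 1.** *Let $\pi$ be an execution, and take its type as the target. Then $\pi$ is the execution of an $\mathcal O$-equilibrium iff all its steps are safe. It is the execution of a finite-state $\mathcal O$-equilibrium iff it is ultimately periodic and all its steps are finitely safe.*

*Proof.* Let $\pi=\pi_{\vec\sigma}$ for an equilibrium $\vec\sigma$. After a prefix of $\pi$ followed by a different decision $\delta'$, let Eve propose what $\vec\sigma$ prescribes. In any resulting play, the agents outside $D_\infty$ follow $\vec\sigma$ throughout. The play therefore comes from a deviation by any $C\supseteq D_\infty$, and so it is not in $\Omega(F_0,z)$. If $\vec\sigma$ is finite-state, then Eve uses finite memory and $\pi$ is ultimately periodic.

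Conversely, let the agents follow $\pi$ until a different decision occurs. From then on they play the proposals of Eve's winning strategy from the vertex reached. A deviation by $C$ yields a play consistent with that strategy, with $\emptyset\ne D_\infty\subseteq C$. Hence no pair $(C,B)$ succeeds. If $\pi$ is ultimately periodic and Eve's strategies have finite memory, the profile is finite-state. ∎

### 3.2 Cycles, Thresholds and Attractors

A *game graph* is a finite directed multigraph without dead ends, whose vertices belong to Eve or Adam. Each vertex carries a non-empty set of colours, out of $h$ colours in total. Each edge $e$ has a weight $w(e)\in\{-W,\dots,W\}^d$, where $W\ge1$. Let $N$ bound the number of vertices and edges. We write $\mathrm{col}(\cdot)$ for the set of colours in a path or subgraph.

For a strongly connected set $S$ of edges, let $P_S$ be the convex hull of the mean weights of its simple cycles. The next two lemmas are standard.

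**Lemma 1.**

1. *If a path uses exactly the edges of $S$ infinitely often, every limit point of its averages lies in $P_S$. Every point of $P_S$ is the limit of the averages of some such path.*
2. *The means of closed walks with edge set exactly $S$ are the rational points of the relative interior of $P_S$.*

*Proof.* A finite path decomposes into simple cycles and at most $N$ further edges. This gives the first claim. To realise a convex combination with coefficient $\alpha_\rho$ for the cycle $\rho$, repeat a fixed tour of $S$, inserting $\lfloor r\alpha_\rho/|\rho|\rfloor$ copies of each $\rho$ into the $r$th tour.

The rational points of the relative interior are the convex combinations of all simple cycle means with positive rational coefficients. These are the means of rational circulations that are positive on every edge of $S$. Scaling to integers and taking an Euler tour turns such a circulation into a closed walk. Counting edges gives the converse. ∎

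The *norm* of an integer affine form is the sum of the absolute values of its coefficients, including the constant. Write $y\sim_Ky'$ if every form of norm at most $K$ has the same sign ($-$, $0$ or $+$) at $y$ and at $y'$. Fix
$$K_0=d!\,(NW)^d,\qquad K=2dNWK_0 .$$

**Lemma 2.**

1. *Let $P$ be the convex hull of a non-empty set of simple cycle means. Then $P$ and $P-\mathbb R^d_{\ge0}$ are defined by inequalities with integer coefficients of absolute value at most $K_0$.*
2. *For $L\geq1$, every $\sim_L$-class of $\mathbb R^d$ contains a point $u/Q$ with $u\in\mathbb Z^d$, $Q$ a positive integer, and $|u_j|,Q\le(d+1)!\,L^{d+1}$.*

*Proof.* (1) Consider the cone in $\mathbb R^{d+1}$ generated by the vectors (weight, length) of the cycles. For the second set, add the negatives of the first $d$ unit vectors. The set in question is the section of the cone at last coordinate $1$. The cone is cut out by inequalities whose normals are each orthogonal to $d$ independent vectors, taken from the generators and the unit vectors. Apply Cramer's rule.

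(2) The class is defined by equations $\ell(y)=0$ and inequalities $\ell(y)>0$. Replace the latter by $\ell(y)\ge t$, add $t\le1$, and maximise $t$. An optimal vertex has $t>0$, and Cramer's rule bounds its coordinates. ∎

For a player $P$ and a vertex set $X$ of a game graph $U$, the *attractor* $\mathrm{Attr}_P(X)$ is the set of vertices from which $P$ can force a visit to $X$. We write $\mathrm{Attr}_P(c)$ when $X$ is the set of vertices with colour $c$. The complement of $\mathrm{Attr}_P(X)$ is a subgame that $P$ cannot leave. As in Zielonka's algorithm [27], we use two rules for prefix-independent objectives.

- *Trapping.* A vertex won by the opponent of $P$ in $U\setminus\mathrm{Attr}_P(X)$ is won by that opponent in $U$.
- *Peeling.* If $P$ wins from all of $X$, then $P$ wins from $\mathrm{Attr}_P(X)$, and whoever wins a vertex in $U\setminus\mathrm{Attr}_P(X)$ wins it in $U$.

For peeling, $P$ plays as in the subgame until the opponent leaves it, and then moves to $X$. To solve a game it thus suffices to determine the winner of at least one vertex, peel, and repeat at most $N$ times.

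### 3.3 Punishing with Finite Memory

In this subsection weights have $k\le d$ coordinates. For $0\le j\le k$, put
$$H_j^{\prec}=\{x\in\mathbb R^k:(x_1,\dots,x_j)\prec0\},\qquad H_j^{\preceq}=\{x\in\mathbb R^k:(x_1,\dots,x_j)\preceq0\}.$$
These sets are convex, downward closed and closed under positive scaling. They form a chain
$$\emptyset=H_0^\prec\subseteq H_1^\prec\subseteq\dots\subseteq H_k^\prec\subseteq H_k^\preceq\subseteq\dots\subseteq H_1^\preceq\subseteq H_0^\preceq=\mathbb R^k .$$
A *chain objective* for Eve has the form $\mathsf{mp}(\pi)-z\in H(\mathrm{Inf}(\pi))$, where $H$ maps sets of colours to members of the chain.

Punishment in a Nash equilibrium is a chain objective. To see this, restrict the deviator game to the vertices with $a\in D$, and to the $k$ weight criteria of $a$ in their order. If the recurring colours $F$ do not show $D_\infty=\{a\}$, put $H(F)=\mathbb R^k$. Otherwise find the first formula in the list of $a$ whose value under $F$ differs from the target, and let $j$ be the number of weight criteria before it. Put $H(F)=H_j^\prec$ if its value exceeds the target, and $H(F)=H_j^\preceq$ if it is lower. If no formula differs, put $H(F)=H_k^\preceq$, or $H_k^\prec$ in the strict mode.

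**Proposition 2.** *Let $H$ be evaluable in polynomial time, and let $z=u/Q$ with integers $|u_j|,Q\le R_0$. The set of vertices from which Eve wins the chain objective with finite memory can be computed in time $(2hNWR_0)^{O(h+k)}$. This set is the same for all rational $z$ in one $\sim_K$-class.*

*Proof.* In this proof, "Eve wins" means that she has a finite-memory winning strategy, and "Adam wins" means that she has none. Trapping and peeling remain valid. Indeed, her winning strategies restrict to any subgame that she cannot leave, and they never enter Adam's attractor to a vertex that he wins.

Put $x(e)=Q\,(w(e)-z)\in\mathbb Z^k$, and extend $x$ additively to paths. A finite-memory strategy has a finite *strategy graph*, whose nodes are the reachable pairs of a vertex and a memory state. The strategy wins iff
$$x(\rho)\in H(\mathrm{col}(\rho\rho'))\quad\text{for all non-empty closed walks }\rho,\rho'\text{ at a common node.}\tag{$*$}$$
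For necessity, consider a play ending in $\rho\rho'\rho^2\rho'\rho^3\rho'\cdots$. For sufficiency, let $S$ be the set of edges of the strategy graph that a play uses infinitely often. By $(*)$, with $\rho'$ a tour of $S$, we have $P_S-z\subseteq H(\mathrm{col}(S))$. By Lemma 1, the mean payoff is coordinatewise at most some point of $P_S$. Downward closure finishes the argument.

Let the colours of the game $U$ lie in $F$. We use induction on $|F|+k$. If $F=\emptyset$, the game is empty.

**Step 1: making $H(F)$ the largest value.** Define $H^F(F')=H(F')\cap H(F)$. Compute Eve's region for $H^F$ in $U$ by Step 2. For each $c\in F$, compute her region for $H$ in $U\setminus\mathrm{Attr}_{\rm Adam}(c)$ by induction. She wins for $H$ in $U$ from all these regions, so if one of them is non-empty we peel it and repeat.

If all are empty, she wins nowhere. Otherwise, take a bottom strongly connected component of a winning strategy graph. If it contains every colour of $F$, then by $(*)$ all its closed walks have weight in $H(F)$, and the strategy started there wins for $H^F$. If it misses $c$, the strategy started there wins inside $U\setminus\mathrm{Attr}_{\rm Adam}(c)$.

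**Step 2: the case where $H(F')\subseteq H(F)$ for all $F'\subseteq F$.** If $H(F)=\emptyset$, Adam wins everywhere. Otherwise solve $U_c=U\setminus\mathrm{Attr}_{\rm Eve}(c)$ by induction, for each $c\in F$. If Adam wins a vertex there, he wins it in $U$, and we peel and repeat. So assume:

(A) for every $c\in F$, Eve wins everywhere in $U_c$.

Let *phase $c$* be the following behaviour. Eve follows her winning strategy in $U_c$ as long as the play stays there. Once it is outside $U_c$, she forces a visit to $c$, which ends the phase.

If $H(F)=\mathbb R^k$, she repeatedly lets one move be made and then runs all phases in turn. A play that stays in one phase is winning. Any other play sees all of $F$ infinitely often, so it is winning too.

It remains to treat $H_1^\prec\subseteq H(F)\subseteq H_1^\preceq$. Given a *potential* $\phi:U\to\mathbb R$, call an edge $e$ from $v$ to $v'$ *slack*, *tight* or *bad* according as
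$$x_1(e)+\phi(v')-\phi(v)$$
is negative, zero or positive. Form a game $U_\phi$ by redirecting slack edges to a sink won by Eve, and bad edges to a sink won by Adam. Plays that avoid the sinks are judged on coordinates $2,\dots,k$ by the chain objective
$$H'(F')=\{y\in\mathbb R^{k-1}:(0,y)\in H(F')\}.$$
After peeling the two sinks, $U_\phi$ can be solved by induction.

*Claim 1. If (A) holds and Eve wins $U_\phi$ from every vertex of $U$, then she wins everywhere in $U$.*

She plays in rounds. In *phase $0$* she follows her strategy for $U_\phi$, restarting it after each slack edge, until $L$ slack edges have been taken. She then runs phase $c$ for each $c\in F$. This uses finite memory.

By $(*)$, the strategy graphs used in the phases $c$ have no cycle of positive $x_1$-weight. The $x_1$-weight of these phases is therefore bounded above, independently of $L$. A completed phase $0$ has $x_1$-weight at most $\max\phi-\min\phi-L\mu$, where $\mu>0$ is the least margin of a slack edge. Choose $L$ so large that every completed round has negative $x_1$-weight.

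We check $(*)$. A *piece* of the strategy graph is either phase $0$ with a fixed count of slack edges, or the part of a phase $c$ spent in $U_c$. Suppose that $\rho\rho'$ stays in one piece. Then $(*)$ holds because the strategy used there wins. For phase $0$, note that a closed walk of tight edges has $x_1$-weight $0$.

A closed walk that does not stay in one piece is, up to rotation, a sequence of completed rounds. It thus has colour set $F$ and negative $x_1$-weight. So if $\rho\rho'$ leaves a piece, we must show $x(\rho)\in H(F)$. If $\rho$ stays in a piece, then $x(\rho)\in H(\mathrm{col}(\rho))\subseteq H(F)$. If it does not, then $x(\rho)\in H_1^\prec\subseteq H(F)$. This proves Claim 1.

Let $Z$ be Eve's winning region in $U$. It is a subgame that Adam cannot leave. Let $R=\max_e|x_1(e)|$.

*Claim 2. There is a potential $\psi:Z\to\{0,\dots,N(R+1)\}$ such that Eve wins $Z_\psi$ from every vertex of $Z$.*

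Let $\Gamma$ be the disjoint union of winning strategy graphs, one for each vertex of $Z$. It has no cycle of positive $x_1$-weight. Hence each node $n$ has a largest $x_1$-weight $g(n)$ of a finite path starting there. Let $\psi(v)$ be the least value of $g(n)$ over the nodes $n$ with vertex $v$.

From $v$, Eve follows $\Gamma$ from a node $n$ attaining this minimum. For a move from $n$ to $n'$ along an edge $e$ from $v$ to $v'$, we have
$$x_1(e)+\psi(v')\le x_1(e)+g(n')\le g(n)=\psi(v).$$
So $e$ is not bad, and if it is tight then $n'$ again attains the minimum. Eve therefore never reaches Adam's sink. The closed walks outside her own sink are closed walks of $\Gamma$ of $x_1$-weight $0$, so they satisfy $(*)$ for $H'$.

If two consecutive values of $\psi$ differ by more than $R+1$, lower all values above the gap until the gap equals $R+1$. No edge changes its class. Doing this for every gap, and shifting the minimum to $0$, proves Claim 2.

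Now start with $\phi=0$. While Eve loses $U_\phi$ from some $v\in U$, increase $\phi(v)$ by one. Stop if a value exceeds $N(R+1)$.

This preserves $\phi\le\psi$ on $Z$. To see it, suppose $v\in Z$ and $\phi(v)=\psi(v)$. Every edge $e$ from $v$ to $v'$ that is consistent with her winning strategy in $Z_\psi$ satisfies
$$x_1(e)+\phi(v')-\phi(v)\le x_1(e)+\psi(v')-\psi(v)\le0 .$$
Either $e$ is slack for $\phi$, or it is tight for both potentials and $\phi(v')=\psi(v')$. The same strategy thus wins $U_\phi$ from $v$, and $\phi(v)$ is not increased.

If the process ends with Eve winning $U_\phi$ from all of $U$, Claim 1 applies. Otherwise it finds a vertex outside $Z$, which we peel before repeating Step 2.

Each invocation makes polynomially many recursive calls in $h$, $N$ and $R$. The depth is $O(h+k)$, and $R\le 2WR_0$. This gives the time bound.

**Dependence on $z$.** Let $z'\sim_Kz$ be rational. In Step 1, and in the cases $H(F)\in\{\emptyset,\mathbb R^k\}$ of Step 2, the answer is determined by the answers of the recursive calls.

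In the remaining case, let $Z$ and $\psi$ be as above for $z$. Condition (A) holds in the subgame $Z$ for $z$, and hence for $z'$ by induction. We seek a real potential $\psi'$ that gives each edge of $Z$ the same class for $z'$ as $\psi$ does for $z$. This is a system of weak and strict difference constraints. Such a system is solvable iff every simple cycle of its constraint graph has non-negative weight, and positive weight if it contains a strict constraint.

Up to a positive factor, these cycle weights have the form $p-\ell z'_1$, with integers $|p|\le NW$ and $|\ell|\le N$. They have the same signs as for $z$, so $\psi'$ exists. The games $Z_\psi$ and $Z_{\psi'}$ have the same graph, so by induction Eve wins the latter for $z'$ from all of $Z$. By Claim 1, she wins from all of $Z$ for $z'$. Symmetry completes the proof. ∎

### 3.4 Punishing with Unbounded Memory

Call the $2d$ conditions $\mathsf{mp}_j>z_j$ and $\mathsf{mp}_j\ge z_j$ the *strict* and *weak atoms*. Let $T_z(\pi)$ be the set of atoms true on $\pi$. A *monotone objective* for Adam has the form
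$$\Omega=\{\pi:f(\mathrm{Inf}(\pi),T_z(\pi))=1\},$$
where the Boolean function $f$ is monotone in its second argument. The objective $\Omega(F_0,z)$ has this form, with $f$ independent of $z$. Indeed, a lexicographic comparison unfolds as $y_1>t_1\vee(y_1\ge t_1\wedge\cdots)$.

**Proposition 3.** *Eve's winning region against a monotone objective is the same for all real $z$ in one $\sim_{KW}$-class. If $f$ is evaluable in polynomial time and $z$ is rational, the region can be computed in time $(2dhNW)^{O(d(d+h))}$ times a polynomial in the bit size of $z$.*

We use the following facts about one-dimensional mean-payoff games. Both players have memoryless optimal strategies, and every value is the mean of a simple cycle [13]. For integer weights, the values can be computed in time polynomial in the size of the graph and the largest absolute weight [28].

For $\theta\in\mathbb R^d$, call a strategy of Adam *$\theta$-uniform* if for every $\xi>0$ there is an $M$ such that, for all $n$, every consistent prefix of length $n$ has weight at least $n(\theta-\xi)-M$. Such a strategy ensures $\mathsf{mp}\ge\theta$. The next lemma is a form of the hyperplane technique of Chatterjee and Velner [12], with an argument going back to Blackwell [3].

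**Lemma 3.** *Suppose that, for each $\lambda\in\{0,\dots,K_0\}^d$, the game in which Adam maximises the mean of $\lambda\cdot w$ has value at least $\lambda\cdot\theta$ at every vertex. Then Adam has a $\theta$-uniform strategy from every vertex.*

*Proof.* The hypothesis extends to all real $\lambda\ge0$. Suppose it fails for such a $\lambda$ at $v$. Fix a memoryless optimal strategy of Eve, and let $P$ be the hull of the means of the simple cycles then reachable from $v$. Then $\theta\notin P-\mathbb R^d_{\ge0}$. Lemma 2(1) gives a separating inequality with small integer coefficients. Its normal is non-negative because the set is downward closed. This contradicts the hypothesis.

Adam now plays in blocks of lengths $1,2,3,\dots$. Let $Y_i$ be the sum of $\theta-w(e)$ over the first $i$ blocks, and let $Y_i^+$ be its coordinatewise positive part. In block $i$ he uses a memoryless optimal strategy for $\lambda=Y_{i-1}^+$.

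Put $\Delta=Y_i-Y_{i-1}$ and $L=N\max_e\|\theta-w(e)\|$, in the Euclidean norm. Decomposing the block into cycles gives $\lambda\cdot\Delta\le L\|\lambda\|$, and clearly $\|\Delta\|\le Li$. Hence
$$\|Y_i^+\|^2\le\|Y_{i-1}^++\Delta\|^2\le(\|Y_{i-1}^+\|+L)^2+L^2i^2 .$$
By induction, $\|Y_i^+\|\le Li+L\sqrt{1^2+\dots+i^2}$. The deficit after $n$ steps is therefore $O(n^{3/4})$, uniformly over all plays. ∎

*Proof of Proposition 3.* We strengthen the game by a lower bound $\theta$ on the mean payoff. For an objective $\Omega'$, we say that

- Adam *wins $(\Omega',\theta)$* if he has a $\theta$-uniform strategy that ensures $\Omega'$;
- Eve *wins $(\Omega',\theta)$* if she can avoid $\Omega'\cap\{\mathsf{mp}\ge\theta\}$.

These cases are exclusive. Trapping and peeling apply, since joining two uniform strategies by a path of bounded length preserves uniformity. For a colour set $F$, put $\Omega^F=\Omega\cup\{\pi:\mathrm{Inf}(\pi)=F\}$.

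We prove the following by induction on $|F|$, for subgames $U$ with colours in $F$. In each of the games $(\Omega^F,\theta)$ and $(\Omega,\theta)$, every vertex is won by one of the players, and the winner depends only on the $\sim_K$-class of $(z,\theta)\in\mathbb R^{2d}$. If $F=\emptyset$, the game is empty.

**Step 1: solving $(\Omega^F,\theta)$.** We perform two tests.

- For each $\lambda\in\{0,\dots,K_0\}^d$, look for a vertex whose value for $\lambda\cdot w$ is less than $\lambda\cdot\theta$.
- For each $c\in F$, look for a vertex from which Eve wins $(\Omega,\theta)$ in $U\setminus\mathrm{Attr}_{\rm Adam}(c)$, using induction.

Eve wins from any vertex found, and we peel it and repeat. The first test evaluates signs of forms of norm at most $K$. Both tests therefore depend only on the class of $(z,\theta)$.

If nothing is found, Adam wins everywhere. In round $r$ he first follows Lemma 3 for $r$ steps. Then, for each $c\in F$ in turn, he follows his winning strategy in $U\setminus\mathrm{Attr}_{\rm Adam}(c)$ while the play stays there, and otherwise forces a visit to $c$.

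A play that remains in one phase is in $\Omega$, and any other play has $\mathrm{Inf}=F$. A prefix of length $n$ consists of $O(\sqrt n)$ segments. Each has bounded length or follows one of finitely many $\theta$-uniform strategies. So the combined strategy is $\theta$-uniform.

**Step 2: perturbing the thresholds.** For a set $J$ of atoms and $\eta,\zeta>0$, define $\theta^{J,\eta,\zeta}_j$ as the maximum of

- $\theta_j$;
- $z_j+\eta$, if the strict atom for $j$ is in $J$;
- $z_j-\zeta$, if the weak atom for $j$ is in $J$.

Let $\mu$ be the least non-zero absolute value at $(z,\theta)$ of a form of norm at most $K$. Call $(\eta,\zeta)$ *small* if $\eta\le\mu/(2K)$ and $\zeta\le\eta/(2K)$.

For small pairs, the sign of $\theta_j-z_j$ determines which term attains each maximum. So every form $\ell$ of norm at most $K$ satisfies
$$\ell(z,\theta^{J,\eta,\zeta})=\ell'(z,\theta)+p\eta+p'\zeta .$$
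Here $\ell'$ has norm at most $K$, the integers $p,p'$ satisfy $|p|+|p'|\le K$, and all three depend only on $\ell$, $J$ and the class of $(z,\theta)$. The sign of this sum is that of the first non-zero number among $\ell'(z,\theta)$, $p$ and $p'$, or zero if there is none.

It follows that the class of $(z,\theta^{J,\eta,\zeta})$ is the same for all small pairs, and is determined by $J$ and the class of $(z,\theta)$. By Step 1, Adam's winning region for $(\Omega^F,\theta^{J,\eta,\zeta})$ is one set $X_J$ for all small pairs.

**Step 3: solving $(\Omega,\theta)$.** Again we perform two tests.

- For each $c\in F$, look for a vertex from which Adam wins $(\Omega,\theta)$ in $U\setminus\mathrm{Attr}_{\rm Eve}(c)$, using induction.
- For each $J$ with $f(F,J)=1$, look for a vertex of $X_J$.

Both depend only on the class of $(z,\theta)$. We show that Adam wins from any vertex found, so that we can peel it, and that Eve wins everywhere if none is found. For the first test, Adam wins by trapping.

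*Adam wins from $X_J$.* Fix $\eta=\mu/(2K)$ and put $\theta^r=\theta^{J,\eta,\eta/(2Kr)}$ for $r\ge1$. Let $\sigma_r$ win $(\Omega^F,\theta^r)$ from all of $X_J$. It never leaves $X_J$, since Eve wins outside. Choose $M_r\ge1$ such that its prefixes of length $n$ weigh at least $n(\theta^r-1/r)-M_r$.

In stage $r$, Adam starts $\sigma_r$ afresh. The stage ends once it has lasted at least $rM_{r+1}$ steps and has seen every colour of $F$. The loss $M_{r+1}$ can then be charged to stage $r$, at a rate of at most $1/r$ per step. Consider a prefix that spends $n_r$ steps in stage $r$. For any $r_0$, its part from stage $r_0$ onwards has weight at least
$$\sum_{r\ge r_0}n_r(\theta^r-2/r)-M_{r_0}.\tag{$**$}$$

Given $\xi>0$, apply $(**)$ with a fixed $r_0\ge2/\xi$, and use the uniformity of $\sigma_1,\dots,\sigma_{r_0-1}$ for the earlier stages. As $\theta^r\ge\theta$, the whole strategy is $\theta$-uniform.

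If some stage never ends, the play is in $\Omega^F$ and has $\mathrm{Inf}\ne F$, so it is in $\Omega$. Otherwise $\mathrm{Inf}=F$, and $(**)$ gives $\mathsf{mp}\ge\lim_r\theta^r$. Then all atoms of $J$ hold, and the play is in $\Omega$ by monotonicity.

*Eve wins if nothing is found.* She has countably many tasks, and schedules each of them infinitely often. Every task begins with one arbitrary move.

- Task $c$, for $c\in F$. She follows her winning strategy in $U\setminus\mathrm{Attr}_{\rm Eve}(c)$ while the play stays there. Otherwise she forces a visit to $c$, which ends the task.
- Task $(J,i)$, for $f(F,J)=1$ and $i\ge1$. Put $\eta=\mu/(2Ki)$ and $\zeta=\eta/(2K)$. She follows her winning strategy for $(\Omega^F,\theta^{J,\eta,\zeta})$. The task ends when, in some coordinate $j$, the average of the entire history is below $z_j+\eta$ with the strict atom in $J$, or below $z_j-\zeta$ with the weak atom in $J$.

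Suppose that a resulting play $\pi$ lies in $\Omega$ and has $\mathsf{mp}(\pi)\ge\theta$. No task $c$ lasts forever, since Eve would then win. No task $(J,i)$ lasts forever either. Otherwise $\pi\in\Omega^F$ and $\mathsf{mp}(\pi)\ge\theta^{J,\eta,\zeta}$, which her strategy excludes.

Hence $\mathrm{Inf}(\pi)=F$, and $J=T_z(\pi)$ satisfies $f(F,J)=1$. Take $i$ so large that $\mathsf{mp}_j(\pi)>z_j+\eta$ for every strict atom of $J$. For every weak atom of $J$ we have $\mathsf{mp}_j(\pi)>z_j-\zeta$. So a sufficiently late run of task $(J,i)$ never ends, a contradiction. This completes the induction.

**The original game.** Take $\theta=(-W,\dots,-W)$, which constrains no play. Then $z\sim_{KW}z'$ implies $(z,\theta)\sim_K(z',\theta)$, which gives the first assertion.

If $(z,\theta)$ has common denominator $Q$, then $\eta=1/(2KQ)$ and $\zeta=\eta/(2K)$ form a small pair. Each level of the recursion thus adds $O(\log K)$ bits to the numbers involved. The depth is $O(h)$. Each invocation makes at most $N(h+4^d)$ recursive calls, and solves at most $N(K_0+1)^d$ mean-payoff games with weights bounded by $dK_0W$. The time bound follows. ∎

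### 3.5 Putting the Steps Together

*Proof of the upper bounds in Theorem 1.* Let $N$, $h$ and $W$ be bounds valid for both the product arena and the deviator game. Put $R_0=(d+1)!\,(KW)^{d+1}$.

Enumerate the targets $(F_0,z)$ such that $F_0$ makes $\Phi$ true and $z=u/Q$ with $|u_j|,Q\le R_0$. For each target, compute the finitely safe steps by Proposition 2 in case 1, or the safe steps by Proposition 3 in case 2. Keep the product states reachable by these steps, and then discard those with a colour outside $F_0$. Consider the graph of the remaining such steps, with the weights $w(q)$.

In case 2, accept if some strongly connected component $S$ has colour set $F_0$ and $z\in P_S$. This is a linear program over circulations.

In case 1, accept if some closed walk has colour set $F_0$ and mean $z$. We test this by the method of Kosaraju and Sullivan [16]. Repeatedly delete the edges between components, and the edges that carry no flow in any non-negative circulation $y$ on their component with $\sum_ey_e(w(e)-z)=0$. No edge of a closed walk of mean $z$ is ever deleted. When the process stops, every component with an edge has such a circulation of full support. It therefore has a closed walk of mean $z$ through all its edges. So it suffices to check whether one of these components has colour set $F_0$.

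*Soundness.* On acceptance, Lemma 1 or the closed walk gives an execution of type $(F_0,z)$ to which Proposition 1 applies.

*Completeness.* Let an equilibrium satisfying $\Phi$ have an execution of type $(F_0,z)$, and let $S$ be its set of recurring steps.

In case 1, $z$ is a rational point of the relative interior of $P_S$. In case 2, replace $z$ by a limit point of the averages. The new $z$ lies in $P_S$ and is coordinatewise at least the old one. Adam's objective can only shrink, so all steps of the execution remain safe.

By Lemma 2(2), some enumerated $z'$ satisfies $z'\sim_{KW}z$. By Propositions 2 and 3, the target $(F_0,z')$ has the same finitely safe, respectively safe, steps. By Lemma 2(1), $z'$ lies in $P_S$, and in case 1 it lies in the relative interior. By Lemma 1, the algorithm accepts at $(F_0,z')$.

*Running time.* For input size $n$, the quantities $\log N$ and $h$ are at most $2^{\mathrm{poly}(n)}$, while $d$ and $\log W$ are polynomial. There are at most $2^h(2R_0+1)^{d+1}$ targets. This number and the bounds of Propositions 2 and 3 are all doubly exponential in $n$. ∎

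For the lower bounds we first remove $\Phi$, by the matching-pennies construction of [14].

**Lemma 4.** *For exact Nash or exact strong equilibria of $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ games, finite-state or not, Existence reduces in polynomial time to the case $\Phi=\mathsf{true}$.*

*Proof.* We may assume that there are at least two actions, since otherwise there is just one execution to check. Add two agents with zero weights, and a proposition $p$ recording whether their last actions were equal. Give them the goals $\Phi\vee\mathsf Xp$ and $\Phi\vee\mathsf X\neg p$.

If $\Phi$ fails, one of them improves by changing its first action. If $\Phi$ holds, neither can belong to an improving coalition. An old equilibrium satisfying $\Phi$ therefore extends to the new game, with the old agents ignoring the new ones. Conversely, a new equilibrium gives an old one satisfying $\Phi$, in which the old agents simulate the two extra strategies. ∎

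*Proof of the lower bounds in Theorem 1.* Deciding whether player 1 wins a two-player turn-based game on a finite graph with an LTL objective $\gamma$ is 2ExpTime-hard, and finite-state strategies suffice for the winner [21, 1]. Give the players the goals $\gamma$ and $\neg\gamma$ and zero weights, and put $\Phi=\gamma$. A profile satisfying $\Phi$ is an exact Nash equilibrium iff it is an exact strong equilibrium, iff the strategy of player 1 is winning. Now apply Lemma 4. ∎

## 4 Existence of Finite-State Strong Equilibria is Undecidable

Proposition 2 relies on the fact that the conditions imposed by one deviator form a chain. A coalition can impose incomparable conditions, and these can express multiplication. The idea of encoding bilinear inequalities in the cycles of a finite-memory strategy is due to Velner [24].

**Theorem 2.** *From an integer polynomial one can compute a $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ game that has an exact finite-state strong equilibrium iff the polynomial has a rational zero. The number of agents depends on the polynomial.*

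No algorithm decides whether an integer polynomial has a rational zero [19, 2]. Hence existence of these equilibria is undecidable.

*Proof.* By Lemma 4 we may use a formula $\Phi$.

**The inequalities.** Write each unknown as a difference of two positive unknowns. Move the negative terms to the other side, add $1$ to both sides, and name all intermediate results. We obtain an equivalent system over positive rationals $x_0=1,x_1,\dots,x_m$, with equations of the forms $x_i+x_j=x_k$ and $x_ix_j=x_k$.

Now let $p,q$ range over rational probability vectors on $\{0,\dots,m\}$ with full support, and read $x_i$ as $p_i/p_0$. The system becomes
$$p_iq_0=p_0q_i\ \text{ for all }i,\qquad (p_i+p_j)q_0=p_kq_0,\qquad p_iq_j=p_kq_0 .$$
Splitting each equation in two gives inequalities
$$\alpha_t(p)\,\alpha'_t(q)\le\beta_t(p)\,\beta'_t(q)\qquad(t=1,\dots,n),$$
whose factors are non-zero linear forms with non-negative integer coefficients. Put
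$$A_t(p)=(\alpha_t(p),-\beta_t(p)),\qquad B_t(q)=(-\beta'_t(q),\alpha'_t(q)).$$
For $0<s<1$, the point $sA_t(p)+(1-s)B_t(q)$ is positive in both coordinates iff
$$\frac{\beta'_t(q)}{\alpha_t(p)}<\frac s{1-s}<\frac{\alpha'_t(q)}{\beta_t(p)}.$$
So inequality $t$ holds iff the segment from $A_t(p)$ to $B_t(q)$ misses the open positive quadrant.

**The game.** There is an agent $0$ with constant payoff, and there are $2n$ *testers* $a_1,b_1,\dots,a_n,b_n$. The states are $\iota$, a sink, and *test states* $(t,X,i)$. A test state has an *index* $t\in\{1,\dots,n\}$, a *side* $X\in\{A,B\}$ and a *letter* $i\in\{0,\dots,m\}$. Each state has its own atomic proposition.

From $\iota$ the game moves to $(1,A,0)$ if all testers choose to enter, and to the sink otherwise. In a test state, $a_1$ chooses $(t,X)$ and agent $0$ chooses a pair of letters $(i_A,i_B)$. The next state is $(t,X,i_X)$. All other parts of the actions are ignored.

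In a state $(t',X,i)$, the pair $(a_t,b_t)$ receives the weights $X_t(\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. All other weights are $0$.

An execution is *fair* if each side that occurs infinitely often does so with every letter. The goal of $a_t$ and $b_t$ is the following LTL-expressible property:

> a test state is reached, and either the execution is not fair or $t$ is not the largest index occurring infinitely often.

Let $\Phi$ say that the sink is reached. In that case every tester has payoff $(0,0)$.

**From a solution to an equilibrium.** Let $p,q$ satisfy the inequalities. All testers decline to enter. Agent $0$ cycles through a word with letter frequencies $p$ for side $A$, and through one with frequencies $q$ for side $B$. It advances in a word only when that side is chosen. This profile is finite-state.

An improving coalition cannot contain agent $0$. It must contain every tester, since otherwise the sink is still reached. Once the testers enter, the execution is fair. Let $t$ be its largest recurring index. Then the goals of $a_t$ and $b_t$ fail. Every limit point of their pair of averages lies on the segment from $A_t(p)$ to $B_t(q)$. Their mean payoffs are therefore not both positive, and one of them does not improve.

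**From an equilibrium to a solution.** Take a finite-state strong equilibrium satisfying $\Phi$, and fix the strategy of agent $0$. Let the testers enter, and fix all parts of their actions except the choice $(t,X)$. The reachable pairs of a test state and a memory state of agent $0$ form a finite graph. Each node has one outgoing edge for each $(t,X)$.

Let $S_n$ be a bottom strongly connected component. For $t=n-1,\dots,1$, let $S_t$ be a bottom component of $S_{t+1}$ after removing the edges of index $t+1$. Then $S_t$ is strongly connected, and at each of its nodes it contains exactly the edges of index at most $t$.

Repeating the choice $(1,A)$ inside $S_1$ leads to a simple cycle, whose letter frequencies form a rational vector $p$. Repeating $(1,B)$ similarly gives $q$. Both have full support. Otherwise the testers could produce an unfair execution and satisfy all their goals.

Suppose that inequality $t$ fails for $p,q$. Both cycles lie in $S_t$. By Lemma 1, the testers can use exactly the edges of $S_t$ infinitely often while giving both $a_t$ and $b_t$ a positive mean payoff. The largest recurring index is then $t$, so all other testers satisfy their goals. Every tester improves, a contradiction. ∎

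## 5 Related Work

The closest work is [14], from which we take the model, the product with parity automata and the construction in Lemma 4. Hyland, Gutierrez and Wooldridge [15] study taxation under a cost-minimising variant of its preferences. The description of equilibrium outcomes by punishable departures is used for mean payoffs by Ummels and Wojtczak [22]. The deviator game, which extends it to coalitions, is Brenguier's [6].

Equilibria under ordered $\omega$-regular objectives are treated in [5], and under $\omega$-automatic preferences in [8]. Secure equilibria compare two mean payoffs lexicographically [9]. Le Roux and Pauly [17] obtain finite-memory Nash equilibria for a lexicographic product of mean payoff and reachability.

Propositions 2 and 3 are tools for the equilibrium results, and they draw on a large body of two-player work. Mean-payoff parity games were introduced in [11], and a lexicographic version with a different mean-payoff measure in [4]. Both of our recursions follow Zielonka [27]. Saving weight in phase $0$ in order to pay for attractor phases adapts the good-for-energy strategies of Chatterjee and Doyen [10]. Raising potentials adapts the algorithm of Brim et al. [7].

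Conjunctions of mean-payoff constraints are solved in [26, 12]. Positive combinations of lim-inf lower bounds are known to be decidable, while arbitrary Boolean combinations are not; see [25]. Najib [18] adds fixed mean-payoff thresholds to ATL\*. In an equilibrium problem the thresholds are instead the unknown payoffs of the profile itself, and the sign classes of Section 3.2 deal with this dependence.

Velner [24] related finite-memory synthesis for two-player mean-payoff expressions to Hilbert's tenth problem over $\mathbb Q$. Theorem 2 realises his bilinear encoding through coalition deviations, with just one goal and one weight function per agent.

## 6 Conclusion

The 2ExpTime bound of [14] does not depend on strictness, on finite memory, or on having only two levels of preference. It holds for exact Nash equilibria under any ranking of LTL goals and lim-inf mean payoffs, in both strategy classes. For strong equilibria the two classes separate: the unrestricted problem has the same complexity, while the finite-state problem is undecidable.

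Our reduction lets the number of agents grow with the polynomial, so the case of two or three agents remains open. We have also not treated finite-state resilient equilibria, or subgame-perfect equilibria of ranked games.
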